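\documentclass{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{One Swap, One Recursion: a short proof of the quadratic closed testing shortcut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed testing of $m$ hypotheses involves $2^m-1$ local tests. Mogensen and Markussen showed that, for a large class of combination tests, $m(m-1)/2$ of these and the marginal $p$-values determine all adjusted $p$-values. Their proof, like the other arguments known to us, locates a least favourable intersection for every hypothesis and every size. We give a proof that avoids this. A single swap shows that fixing the largest $p$-value leaves a problem of the same kind with $m-1$ hypotheses, and the theorem follows by induction. One of the three original conditions is not needed. The same recursion finds all rejections at a given level with at most $2m-3$ local tests. We also show that no general method obtains all adjusted $p$-values with fewer than $m(m-1)/2$.
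\end{abstract}

\section{Introduction}

The Closed Testing Procedure of \citet{marcus} turns valid tests of intersection hypotheses into a multiple test with strong control of the family-wise error rate (FWER). Since there are exponentially many intersections, its use depends on shortcuts. \citet{holm} and \citet{hommel} cover the Bonferroni and Simes tests, and \citet{zaykin} cover truncated products of $p$-values. For local tests that are symmetric and monotone in the $p$-values, \citet[Appendix~A]{goeman} obtain confidence bounds from quadratically many tests, and \citet{dobriban} does the same for FWER rejections and adjusted $p$-values; see also \citet{henning} and \citet{vovk}. \citet[Theorem~4]{mm} prove the bound $m(m-1)/2$ for a class of statistics built from ordered $p$-values, and apply it to their `Too Many, Too Improbable' (TMTI) tests. Recently, \citet{corradini} have shown that the same intersections suffice for a certain permutation test.

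The general shortcuts for combination tests share one principle, whose most economical form known to us is that of \citet{dobriban}. Deriving the bound $m(m-1)/2$ from it takes three stages: i) for every hypothesis $H_i$ and size $k$, write down a least favourable set, whose form depends on whether $p_i$ is among the $k$ largest $p$-values; ii) show that this set dominates every other set of size $k$ containing $i$; and iii) remove the redundancy among the resulting $m(m-1)$ sets. \citet{mm} carry out the second stage by a case analysis of how ranks shift, using an additional ordering condition, and the third by counting overlaps.

In this paper, we replace the three stages by one observation. If a set contains $i$ and something else, we may assume that it contains the index of the largest $p$-value, since otherwise that index can be swapped in. With that index held fixed, what remains is a problem of the same kind on $m-1$ indices, whose marginal values cost $m-1$ tests. The total cost is therefore $(m-1)+(m-2)+\dots+1$.

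The theorem itself is not new, and neither is the fact that a swap cannot lower the local $p$-value, which is the monotonicity used by the authors above. The intersections that end up being tested are also theirs. Our contribution is the recursion, which we have not seen used for this purpose. With it, the proof never has to describe those intersections, group sets by size or check for repetitions.

\section{Combination tests and closed testing}\label{sec:setup}

\subsection{Notation and setup}

Write $[m]\coloneqq\{1,\dots,m\}$. Let $P_1,\dots,P_m$ be valid $p$-values for hypotheses $H_1,\dots,H_m$, with observed values $p_1,\dots,p_m$. For a non-empty $\J\subseteq[m]$ of size $k$, put $H_\J\coloneqq\bigcap_{j\in\J}H_j$ and let $p^\J_{(1)}\le\dots\le p^\J_{(k)}$ be the ordered values of $(p_j)_{j\in\J}$. The statistics of \citet{mm} have the form
\begin{equation}\label{eq:Z}
Z^\J\coloneqq h_k\bigl(F_{k,1}(p^\J_{(1)}),\dots,F_{k,k}(p^\J_{(k)})\bigr),
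\end{equation}
where $\mathcal X\subseteq\mathbb R$, $F_{k,r}:[0,1]\to\mathcal X$ and $h_k:\mathcal X^k\to\mathbb R$, and where small values count against $H_\J$. Keeping their labels, the conditions are:
\begin{itemize}
\item[(C1)] every $F_{k,r}$ is non-decreasing;
\item[(C2)] $F_{k,r}\ge F_{k,r+1}$ for $r<k$;
\item[(C3)] every $h_k$ is non-decreasing in each coordinate.
\end{itemize}
They also assume exchangeability: the null distribution of $(P_j)_{j\in\J}$ depends only on $k=|\J|$. The statistic $Z^\J$ then has a null distribution function $\gamma_k$ that depends only on $k$, and the local $p$-values are
\begin{equation}\label{eq:phi}
\phi(\{i\})\coloneqq p_i,\qquad \phi(\J)\coloneqq\gamma_{|\J|}(Z^\J)\quad\text{for }|\J|\ge2.
\end{equation}

\subsection{Adjusted $p$-values and the number of steps}

\begin{definition}
For any real function $\phi$ on the non-empty subsets of $[m]$, put
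\[
\bar\phi(i)\coloneqq\max\{\phi(\J): i\in\J\subseteq[m]\}.
\]
When $\phi$ consists of local $p$-values, $\bar\phi(i)$ is the \textbf{adjusted $p$-value} of $H_i$, and the \textbf{Closed Testing Procedure} at level $\alpha$ rejects $H_i$ exactly when $\bar\phi(i)\le\alpha$.
\end{definition}

As in \citet{mm}, the marginal $p$-values are supplied, and a \emph{step} is one evaluation of $\phi(\J)$ with $|\J|\ge2$. Sorting and taking maxima are not counted.

\section{A recursion for strong FWER control}\label{sec:main}

We say that a real function $\phi$ on the non-empty subsets of $[m]$ has the \emph{swap property} if
\begin{equation}\label{eq:S}\tag{S}
\phi(\J)\le\phi\bigl((\J\setminus\{j\})\cup\{l\}\bigr)
\qquad\text{whenever } j\in\J,\ l\in[m]\setminus\J \text{ and } j<l.
\end{equation}

\begin{lemma}\label{lem:rec}
Let $m\ge2$ and let $\phi$ satisfy \eqref{eq:S}. Define $\psi(\J)\coloneqq\phi(\J\cup\{m\})$ on the non-empty subsets of $[m-1]$. Then $\psi$ satisfies \eqref{eq:S}, and
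\begin{align}
\bar\phi(i)&=\max\{\phi(\{i\}),\,\bar\psi(i)\}\qquad\text{for } i<m,\label{eq:rec1}\\
\bar\phi(m)&=\max\{\phi(\{m\}),\,\bar\psi(1),\dots,\bar\psi(m-1)\}.\label{eq:rec2}
\end{align}
\end{lemma}

In the smaller problem, the $m-1$ numbers $\phi(\{i,m\})$ take over the role of the marginal $p$-values. Induction now gives the main theorem of \citet{mm}, without Condition (C2).

\begin{theorem}\label{thm:main}
Assume exchangeability, (C1) and (C3). Then all $m$ adjusted $p$-values of the Closed Testing Procedure based on \eqref{eq:Z} can be computed exactly in at most $\frac12m(m-1)$ steps. For every $\alpha\in(0,1)$, rejecting the hypotheses whose adjusted $p$-values are at most $\alpha$ controls the FWER strongly at level $\alpha$.
\end{theorem}

\begin{remark}\label{rem:general}
Ties and discrete distributions are allowed. The proof uses only that the local $p$-values are valid and have the form $\phi(\J)=g_{|\J|}((p_j)_{j\in\J})$, with each $g_k$ symmetric and non-decreasing in every coordinate. We call such local tests \textbf{symmetric and monotone}. This is the setting of \citet{dobriban}. It includes statistics that decrease in the ordered $p$-values and reject for large values, as well as mixtures that use different tests for different sizes.
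\end{remark}

\begin{remark}
Theorem \ref{thm:main} applies to the three TMTI tests for which \citet{mm} establish the shortcut. Let $B_{k,r}$ be the distribution function of the $\beta(r,k+1-r)$-distribution, fix $K\in[m]$ and $\tau\in(0,1]$, and take
\[
h_k=\min,\qquad
F_{k,r}(x)=\begin{cases}
B_{k,r}(x)&\text{if } r=1,\text{ or if } r\le K\text{ and }x\le\tau,\\
1&\text{otherwise.}
\end{cases}
\]
These functions are non-decreasing, so (C1) and (C3) hold. The choice $K=m$, $\tau=1$ gives TMTI$_\infty$. Lowering $\tau$ gives its truncated version, and lowering $K$ gives its rank truncated version.
\end{remark}

Algorithm \ref{alg} writes the recursion as a loop. By Lemma \ref{lem:rec}, after pass $b$ the numbers $v_1,\dots,v_b$ are the adjusted values of the function $\J\mapsto\phi(\J\cup\{b+1,\dots,m\})$ on subsets of $[b]$. For $m=4$, the first pass tests $H_{\{1,2,3,4\}}$, the second tests $H_{\{1,3,4\}}$ and $H_{\{2,3,4\}}$, the third tests the three pairs containing $4$, and the last reads off the marginal $p$-values.

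\begin{algorithm}[ht]
\caption{Adjusted $p$-values by recursion}\label{alg}
\DontPrintSemicolon
\KwIn{$p_1\le\dots\le p_m$ and symmetric and monotone local tests $\phi$}
\KwOut{$\bar\phi(1),\dots,\bar\phi(m)$}
\For{$b=1,\dots,m$}{
  $v_b\leftarrow\max\{0,v_1,\dots,v_{b-1}\}$\;
  \For{$i=1,\dots,b$}{
    $v_i\leftarrow\max\{v_i,\ \phi(\{i\}\cup\{b+1,\dots,m\})\}$\;
  }
}
Return $v_1,\dots,v_m$.
\end{algorithm}

\section{Further computational considerations}\label{sec:further}

The two results of this section are not used in the proof of Theorem \ref{thm:main}. The first concerns the case where the level is fixed and only the rejections are wanted. Most evaluations in the recursion can then be skipped.

\begin{theorem}\label{thm:linear}
Let $m\ge2$ and fix $\alpha$. For symmetric and monotone local tests, the set of hypotheses $H_i$ rejected by the Closed Testing Procedure can be found in at most $2m-3$ steps.
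\end{theorem}

Linear bounds are known in related settings. \citet[Theorem~3]{tian} find the FWER rejections in linear time for tests based on sums, and Theorem \ref{thm:linear} is a counterpart of their result that counts local tests. Under the further assumption of consonance, a step-down procedure with $m$ tests suffices \citep{dobriban,karmakar}. \citet{he} compute a true discovery bound for one given set with at most $m$ symmetric and monotone tests. Our proof is a recursive form of the familiar staircase search in a sorted table.

The second result says that the count in Theorem \ref{thm:main} is optimal when nothing more is known about the local tests. It does not exclude faster methods for particular tests.

\begin{theorem}\label{thm:lower}
Let $m\ge2$. Consider a deterministic algorithm that is given $p_1,\dots,p_m$ and learns about the local tests only by evaluating $\phi$. If it returns all adjusted $p$-values correctly for every family of valid, symmetric and monotone local tests, then it takes at least $\frac12m(m-1)$ steps on some input.
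\end{theorem}

\section{Conclusion}

We have shown in Section \ref{sec:main} that closed testing with symmetric and monotone local tests reduces, at the price of $m-1$ tests, to a problem of the same kind with one index fewer. This proves the shortcut of \citet{mm} with its exact constant and without Condition (C2). In Section \ref{sec:further}, we saw that the constant cannot be improved in general for adjusted $p$-values, whereas linearly many local tests suffice at a fixed level.

\section*{Supplementary material}

The appendix contains all proofs. Sections \ref{app:lem} and \ref{app:main} together form the complete proof of Theorem \ref{thm:main} and rely on no cited result.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:rec}}\label{app:lem}

Property \eqref{eq:S} for $\psi$ is property \eqref{eq:S} for $\phi$ at the set $\J\cup\{m\}$. Equation \eqref{eq:rec2} holds by definition, since a set containing $m$ either equals $\{m\}$ or also contains some $i<m$.

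For $i<m$, the right-hand side of \eqref{eq:rec1} is the maximum of $\phi$ over $\{i\}$ and the sets containing both $i$ and $m$. Any other set containing $i$ misses $m$ and has an element $j\ne i$. Swapping $j$ for $m$ gives a set containing both $i$ and $m$, and by \eqref{eq:S} it does not decrease $\phi$. This proves \eqref{eq:rec1}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Relabel so that $p_1\le\dots\le p_m$. The $r$th smallest of the numbers $x_1,\dots,x_k$ is $\min_{|A|=r}\max_{a\in A}x_a$, which is symmetric and non-decreasing in $x_1,\dots,x_k$. Hence replacing $p_j$ by $p_l\ge p_j$ lowers none of the $p^\J_{(r)}$. As $F_{k,r}$, $h_k$ and $\gamma_k$ are non-decreasing, the function $\phi$ in \eqref{eq:phi} satisfies \eqref{eq:S}.

We show by induction that, for any $\phi$ satisfying \eqref{eq:S}, its values on singletons and $\binom m2$ further evaluations determine $\bar\phi$. For $m=1$ we have $\bar\phi(1)=\phi(\{1\})$. For $m\ge2$, use $m-1$ evaluations to obtain $\psi(\{i\})=\phi(\{i,m\})$ for $i<m$. By induction, $\binom{m-1}2$ more give $\bar\psi$, and Lemma \ref{lem:rec} then gives $\bar\phi$. The total is $(m-1)+\binom{m-1}{2}=\binom m2$.

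Error control is the usual argument of \citet{marcus}. In the original labelling, let $\T$ index the true hypotheses; there is nothing to prove if $\T$ is empty. Rejecting $H_i$ for some $i\in\T$ requires $\phi(\T)\le\bar\phi(i)\le\alpha$. This has probability at most $\alpha$, because $\phi(\T)$ is a valid $p$-value.\footnote{For $|\T|=1$ this is assumed. Otherwise, let $Z^\T$ have distribution function $\gamma$. The set $\{z:\gamma(z)\le\alpha\}$ is empty or is a non-decreasing union of intervals $(-\infty,z_n]$ with $\gamma(z_n)\le\alpha$, so $Z^\T$ falls in it with probability at most $\alpha$.} \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Let $\chi$ satisfy \eqref{eq:S} on the non-empty subsets of $[n]$, and let $1\le a\le n$. We claim that $a+n-1$ evaluations of $\chi$, now counting singletons, suffice to decide for every $i\le a$ whether $\bar\chi(i)\le\alpha$.

We use induction on $a+n$. Evaluate $\chi(\{a\})$. This settles the case $n=1$, so let $n\ge2$. If $\chi(\{a\})>\alpha$, then $\bar\chi(a)>\alpha$, and we stop if $a=1$ and otherwise continue with the pair $(a-1,n)$. If $\chi(\{a\})\le\alpha$, then \eqref{eq:S} gives $\chi(\{i\})\le\alpha$ for all $i\le a$. By Lemma \ref{lem:rec}, it is then enough to solve the problem for $\J\mapsto\chi(\J\cup\{n\})$ with the pair $(\min(a,n-1),\,n-1)$. Either way, one evaluation has lowered $a+n$ by at least one, which proves the claim.

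After sorting the $p$-values, $\phi$ satisfies \eqref{eq:S}. Apply the claim to $\chi=\psi$ with $a=n=m-1$, at a cost of at most $2m-3$ steps. Since the marginal $p$-values are known, \eqref{eq:rec1} and \eqref{eq:rec2} now decide whether $\bar\phi(i)\le\alpha$ for every $i\in[m]$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Take $p_i=i/(m(m+1))$, $g_1(x)=x$ and $g_k(x)=\min(1,mx_{(1)})$ for $2\le k\le m$. These tests are symmetric and monotone, and they are valid by the union bound. For $|\J|\ge2$ we have $\phi(\J)=(\min\J)/(m+1)$, so $\bar\phi(a)\le a/(m+1)$ for every $a$.

The $\binom m2$ sets $\{a\}\cup\{b,\dots,m\}$ with $1\le a<b\le m$ are distinct. Suppose that on this input the algorithm does not evaluate one of them, say $\mathcal K=\{a\}\cup\{b,\dots,m\}$. Put $k=|\mathcal K|$ and $c=(a+\frac12)/(m+1)$, and replace $g_k$ by
\[
g_k'(x)\coloneqq\max\Bigl\{g_k(x),\ c\cdot I\bigl(x_{(r)}\ge p^{\mathcal K}_{(r)}\text{ for all }r\le k\bigr)\Bigr\}.
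\]
This function is symmetric and monotone, and it is valid because $g'_k\ge g_k$.

Among the subsets of $[m]$ of size $k$, the indicator equals one only at the sets $\{a'\}\cup\{b,\dots,m\}$ with $a\le a'<b$. For $a'>a$, the old value $a'/(m+1)$ already exceeds $c$. Thus $\phi$ changes only at $\mathcal K$, so the algorithm receives the same answers and returns the same output. But the adjusted $p$-value of $H_a$ is now $c>a/(m+1)$, which is a contradiction. \qed

\end{document}
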